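# Classification of exact low-dimensional models for QIF populations with spike-triggered and rate-driven adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite, noise-free population of Quadratic Integrate-and-Fire (QIF) neurons, each with its own adaptation current. The current is driven by a nondecreasing, uniformly continuous function $F$ of the neuron's net input, and by increments of strength $b\ge0$ at its spikes. Pietras, Clusella and Montbrió obtained three exact firing rate equations for Lorentzian heterogeneity and quadratic spike-frequency adaptation (QSFA), which is the case $b=0$ with $F$ linear. We prove the converse. Assume that the excitabilities have a Lipschitz density, and that they and the initial adaptation currents have finite moments of order $1/2$. If finitely many variables, depending continuously on the input, determine the firing rate for every bounded, piecewise continuous common input, then $b=0$ and $F$ is affine. In this sense, spike-triggered adaptation, adaptation linear in the frequency, and QSFA with a non-negative drive have no exact firing rate equations of any dimension. For QSFA with Lorentzian heterogeneity, three variables are the minimum. For spike-triggered adaptation, the obstruction is an explicit logarithmic singularity of the linear response.

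## I. Introduction

Firing rate equations (FREs) replace a large network of spiking neurons by a few differential equations [1]. For Quadratic Integrate-and-Fire (QIF) neurons with Lorentzian heterogeneity, the replacement is exact in the limit of infinitely many neurons [2,3], by a mechanism related to the Ott–Antonsen ansatz [4]. The resulting FREs accept an arbitrary time-dependent input, so synapses, stimuli and other populations can be attached without a new derivation. There are also exact descriptions for arbitrary initial voltages [5] and for neurons with bounded voltage [6].

Spike-frequency adaptation (SFA) has resisted this approach. In the usual models, each neuron carries a current that either jumps at its own spikes or follows its own firing frequency [7,8]. The available FREs for spike-triggered adaptation use a population-level adaptation variable [9,10] or a moment closure [11]. Pietras, Clusella and Montbrió [12] obtained an exact three-variable reduction with neuron-specific currents by choosing a special law, quadratic SFA (QSFA). This law ignores the neuron's spike train and lets the current become negative. They left the exact reduction of ordinary SFA open.

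It has therefore been unclear whether these restrictions come from the method or from the neurons. Structural results on truncations of cumulant series [13] and on the Möbius symmetry behind the Lorentzian ansatz [14] concern particular forms of reduction. They do not exclude other collective variables for adapting neurons.

Here we turn the result of Ref. [12] into a necessary and sufficient condition. We study a family of noise-free models that contains spike-triggered adaptation, adaptation driven by any nondecreasing, uniformly continuous function of the net input, and their combinations. Under mild regularity and moment conditions on the population, only QSFA (including zero adaptation) can have a finite-dimensional description that is continuous in the input and exact for all inputs. No ansatz for the voltage distribution is assumed.

Three tools are borrowed. The Borsuk–Ulam theorem gives dimension bounds in approximation theory [15] and memory bounds for online convolution [16]. Smoothing a nonlinearity by a fast input is the dither technique of control theory [17]. The linearized spike-to-spike map of an adapting neuron follows Schwalger and Lindner [18].

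Section II defines the model, states the main theorem and describes the asynchronous states. Section III shows that an exact reduction forces a certain response function to be meromorphic. Section IV determines when this happens and completes the proof, and Sec. V discusses the result. The appendices contain the convergence arguments and estimates.

## II. Heterogeneous QIF populations with general spike-frequency adaptation

We measure time in units of the membrane time constant. A neuron with excitability $\eta$ obeys

$$
\begin{aligned}
\dot V&=V^2+x,\qquad x=\eta+u(t)-a,\\
\tau\dot a&=-a+F(x)+b\sum_j\delta(t-t_j).
\end{aligned}\tag{1}
$$

At its spike times $t_j$, the voltage reaches $+\infty$ and restarts from $-\infty$. The function $u$ is the total common input, which in a recurrent network contains the coupling term $JR(t)$. An *input* will mean a bounded, piecewise continuous function on $[0,\infty)$.

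The infinite population is a probability distribution of $(\eta,V(0),a(0))$, with average $\langle\cdot\rangle$. Throughout we assume:

* **(A1)** $\tau>0$, $b\ge0$, and $F:\mathbb R\to\mathbb R$ is nondecreasing and uniformly continuous.
* **(A2)** $\eta$ has a Lipschitz density $g$, and $\langle|\eta|^{1/2}+|a(0)|^{1/2}\rangle<\infty$.

Lorentzian and Gaussian densities are allowed, as is any dependence between the initial values and $\eta$. With $x_+=\max(x,0)$, the main examples are:

| Adaptation | $F(x)$ | $b$ |
|---|---|---|
| Spike-triggered | $0$ | $>0$ |
| Linear in the frequency | $\beta\sqrt{x_+}/\pi$ | $0$ |
| Rectified QSFA | $\beta x_+$ | $0$ |
| QSFA | $\beta x$ | $0$ |

Solutions are unique forward in time, because the drift of $a$ decreases with $a$. The population firing rate is the measure

$$
R(\psi)=\Big\langle\sum_j\psi(t_j)\Big\rangle,\qquad \psi\in C_c^\infty(0,\infty).
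$$

It is locally finite by (A2); see Appendix C.

### A. Exact closures and the QSFA model

**Definition.** The population has a *closure with $n$ variables* if, for every $t>0$, there is a map $u\mapsto Z_t[u]\in\mathbb R^n$ with two properties:

1. It is continuous on every finite-dimensional affine family of inputs.
2. If two inputs agree after time $t$ and have the same $Z_t$, they produce the same firing rate on $(t,\infty)$.

Any exact system $\dot Z=\mathcal F(Z,u)$, $R=\mathcal H(Z,u)$ with locally Lipschitz $\mathcal F$ and global solutions is a closure. The variables need no physical meaning, and the closure may depend on the initial distribution.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) If the population has a closure with finitely many variables, then $b=0$ and $F(x)=\beta x+F_0$ for constants $\beta\ge0$ and $F_0$.*

*(ii) Let $g$ be Lorentzian, $b=0$ and $F(x)=\beta x+F_0$. Then some initial distributions have a closure with three variables. If $\beta>0$, no initial distribution has a closure with fewer.*

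The existence statement in (ii) is the result of Ref. [12], which we recall. Shifting $a$ and $\eta$ removes $F_0$. Let $g$ have center $\bar\eta$ and half-width $\Delta$. Equation (1) preserves the form

$$
a=\frac{\beta(\eta-\bar\eta)}{1+\beta}+A(t).
$$

The neurons then have Lorentzian inputs of half-width $\Delta/(1+\beta)$ and center $\bar\eta+u-A$. If $V(0)$ is Lorentzian and independent of $\eta$, the reduction of Refs. [2,12] gives

$$
\begin{aligned}
\dot R&=\frac{\Delta}{\pi(1+\beta)}+2R\bar V,\\
\dot{\bar V}&=\bar V^2-\pi^2R^2+\bar\eta+u-A,\\
\tau\dot A&=-(1+\beta)A+\beta(\bar\eta+u),
\end{aligned}\tag{2}
$$

where $\bar V$ is the mean voltage. The rest of the paper proves part (i) and the lower bound in part (ii).

### B. Asynchronous states

Call $F$ *regular* if it is $C^2$ with bounded $F'$ and $F''$. We assume this until Sec. III B, where the general case is reduced to it. The letter $C$ denotes constants that may change from line to line.

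Fix a baseline input $\mu$, and put

$$
H(x)=x+F(x),\qquad \lambda(x)=H'(x)/\tau\ge1/\tau,\qquad \gamma=b/\tau .
$$

We label neurons by $E=H^{-1}(\eta+\mu)$. Its density,

$$
p(E)=g(H(E)-\mu)\,H'(E),
$$

is Lipschitz and has a finite moment of order $1/2$. For $u=\mu+v$ with $v$ smooth, the net input satisfies

$$
\dot x=\frac{H(E)-H(x)}{\tau}+f(t),\qquad f=\dot v+\frac v\tau, \tag{3}
$$

between spikes, and drops by $\gamma$ at each spike.

The substitution $V=-\dot y/y$ gives $\ddot y+xy=0$, and the spikes are the zeros of $y$. Suppose that $x$ is varied by $\zeta(t)$ after time $0$, with $V(0)$ fixed. Integrating $(y\,\delta\dot y-\dot y\,\delta y)^{\cdot}=-y^2\zeta$ gives the first-order displacement of a spike:

$$
\delta t_j=-\frac1{\dot y(t_j)^2}\int_0^{t_j}y^2\zeta\,dt. \tag{4}
$$

Displacing the jumps of $x$ adds no term, because they occur where $y=0$.

Now let $v=0$ and $E=k^2>0$. Consider an interspike interval $[0,T]$ on which $x\le E$, so that $x$ is nondecreasing. Normalize $y$ by $\dot y(T)=-1$. For a complex parameter $s$, define

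$$
m(t)=e^{-\int_0^t\lambda(x(r))dr},\qquad w(t)=\int_0^t\frac{m(t)}{m(r)}e^{sr}dr,
$$

$$
\alpha=m(T),\quad \vartheta=\dot y(0)^2,\quad M=\int_0^Ty^2m\,dt,\quad P=\int_0^Ty^2w\,dt .
$$

Since $\dot x=\dot x(0)m$ and $(\dot y^2+xy^2)^{\cdot}=\dot xy^2\ge0$, we have

$$
\dot x(T)M=\alpha(1-\vartheta),\qquad 0<\vartheta\le1,\qquad 0\le y(t)\le\min(t,T-t). \tag{5}
$$

For the last bound, note that $y$ is convex while $x<0$ and concave afterwards. Thus $\dot y\ge-1$, and the maximum of $\dot y$ is attained where $x\ge0$. There $\dot y^2\le\dot y^2+xy^2\le1$.

We shall twice meet the linear system

$$
d=-M\xi-P,\qquad e^{sT}\xi=\alpha\xi+w(T)+\dot x(T)\,d. \tag{6}
$$

Multiplying the second equation by $M$ and using (5) gives $d=-D(s)$, where

$$
D(s)=\frac{(e^{sT}-\alpha)P+Mw(T)}{e^{sT}-\alpha\vartheta}. \tag{7}
$$

**Lemma 1.** *For $v=0$ and $E>0$, there is a periodic orbit with one spike per period $T(E)$. Along every trajectory, the post-spike value of $x$ converges to that of the orbit, and $t_j-jT$ converges. The function $T$ is $C^1$, with $T'<0$.*

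*Proof.* Between spikes, $q=E-x$ keeps its sign and decays at least as fast as $e^{-t/\tau}$. Hence the neuron never stops firing. If $b=0$, Sturm comparison shows that the intervals converge exponentially to $T=\pi/k$, which proves the lemma.

Let $b>0$. After finitely many spikes, all post-spike values of $q$ lie in $[\gamma,\infty)$, and all intervals exceed $\pi/k$. By (4), raising the post-spike value of $x$ by $\xi$ changes the interval by $-M\xi$. The next post-spike value then changes by $[\alpha-\dot x(T)M]\xi=\alpha\vartheta\xi$. Since $0<\alpha\vartheta\le e^{-\pi/(k\tau)}$, the return map is a contraction, and the convergence statements follow.

The fixed point is $C^1$ in $E$. Differentiating (3) in $E$ produces the constant forcing $\lambda(E)$, so the derivatives of the fixed point and of $T$ are $\lambda(E)$ times the solution of (6) at $s=0$. Hence $T'=-\lambda(E)D(0)<0$. ∎

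From now on, the quantities in (5)–(7) refer to this periodic orbit. In the *asynchronous state*, neurons with $E>0$ are uniformly distributed in time along their orbits. Neurons with $E\le0$ rest at $x=E$, $V=-\sqrt{-E}$.

**Lemma 2.** *Fix an initial distribution. For almost every constant input $\mu$, the distribution of $(\eta,V(t),a(t))$ converges weakly to the asynchronous state as $t\to\infty$.*

The proof is in Appendix A.

## III. Linear response of populations with an exact closure

### A. The response function

Let $\mathcal V$ be a finite-dimensional normed space of real functions in $C_c^\infty(0,1)$. Write $R_\mu[v]$ for the rate of a population that starts in the asynchronous state and receives the input $\mu+v$. A hat denotes the Laplace transform.

**Lemma 3.** *Let $F$ be regular. There are functions $\mathcal N_v(t)$, linear in $v\in\mathcal V$, such that for every $\psi$*

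$$
R_\mu[v](\psi)=R_\mu[0](\psi)-\int\dot\psi\,\mathcal N_v\,dt+o(\|v\|).
$$

*For large real $s$, they satisfy $s\hat{\mathcal N}_v(s)=\chi(s)\hat v(s)$, where*

$$
\chi(s)=\int_0^\infty p(E)\chi_E(s)\,dE,\qquad
\chi_E(s)=\frac{s\,(s+1/\tau)\,D(s)}{T\,(e^{sT}-1)}. \tag{8}
$$

*The function $\chi$ is analytic near $(0,\infty)$. For each $E_0>0$, the part of the integral over $E\ge E_0$ is also analytic near $s=0$.*

*Proof.* Neurons with $E\le0$ have $V(0)\le0$ and $x\le C\|v\|$. For small $v$, they do not fire on the support of $\psi$.

For $E>0$, the spike times are $C^1$ functions of $v$, because the zeros of $y$ are simple. Appendix B shows that their derivatives in any unit direction satisfy

$$
\sum_{0<t_j\le t}|\delta t_j|\le Ce^{Ct}, \tag{9}
$$

uniformly in $E$, in the initial phase, and in $\|v\|\le1$. We may therefore differentiate under the population average.

At $v=0$, let $\sigma(t)$ be the first-order displacement of a spike whose unperturbed time is $t$. Let $\xi(t)$ be the change of $x$ just after that spike. Both vanish for $t\le0$. Averaging $\sum_j\dot\psi(t_j)\sigma(t_j)$ over the phase gives $T^{-1}\int\dot\psi\,\sigma\,dt$. This proves the expansion, with

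$$
\mathcal N_v(t)=-\int_0^\infty p(E)\,\frac{\sigma(t)}{T}\,dE .
$$

At time $r$ after the spike, the change of $x$ is

$$
X(t,r)=m(r)\xi(t)+\int_0^r\frac{m(r)}{m(r')}f(t+r')\,dr'.
$$

By (4), the interval change $d(t)=\sigma(t+T)-\sigma(t)$ and the next value of $\xi$ are

$$
d(t)=-\int_0^Ty(r)^2X(t,r)\,dr,\qquad \xi(t+T)=X(t,T)+\dot x(T)d(t).
$$

These identities hold for all real $t$, and all terms vanish for $t\le-T$. Their two-sided Laplace transforms form the system (6), with $P$ and $w(T)$ multiplied by $\hat f=(s+1/\tau)\hat v$. Hence

$$
\hat\sigma=-\frac{D\hat f}{e^{sT}-1}.
$$

For large $s$, the bound (9) permits integration over $E$, which gives (8). The analyticity statements are proved in Appendix B. ∎

For $b=0$, we have $T=\pi/k$, $y=\sin(kt)/k$, $\vartheta=1$ and $w=(e^{st}-m)/(s+\lambda(E))$. Then (8) becomes

$$
\chi_E(s)=\frac{2\sqrt E}{\pi(s^2+4E)}\,\frac{s+1/\tau}{s+\lambda(E)}. \tag{10}
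$$

### B. A closure makes the response meromorphic

We return to a general $F$ satisfying (A1). Uniform continuity implies $|F(x)-F(x')|\le C(1+|x-x'|)$. The Gaussian average

$$
\bar F(x)=\frac1{\sqrt{2\pi}}\int F(x+r)\,e^{-r^2/2}dr
$$

is therefore entire, and on the real line it is nondecreasing and regular.

**Proposition 4.** *Suppose that the population (1) has a closure with $n$ variables. For almost every $\mu$, the response function $\chi$ of the model with $\bar F$ in place of $F$ has the following property. Every space $\mathcal V$ of dimension $n+1$ contains some $v\ne0$ for which $\chi\hat v$ extends to an entire function. In particular, $\chi$ extends meromorphically to $\mathbb C$.*

*Proof.* Choose $\mu$ so that Lemma 2 holds for $\bar F$. Let $Q$ be the standard Gaussian quantile function on $(0,1)$, extended with period one. For integers $l\ge1$, let $\omega_l(t)$ be $Q(lt)$ truncated to $[-l,l]$. This fast input has zero mean.

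Fix $t_0>0$ and $0<\varepsilon\le1$, and consider the inputs

$$
u(t)=\mu+\omega_l(t)+v(t-t_0),\qquad v\in\mathcal V,\quad \|v\|=\varepsilon. \tag{11}
$$

The map $v\mapsto Z_{t_0+1}[u]$ is continuous from an $n$-sphere to $\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points. Therefore:

> (∗) For some $v$ with $\|v\|=\varepsilon$, the pulses $v$ and $-v$ produce the same firing rate after the pulse has ended.

We pass to three successive limits. Each time, we select a subsequence along which $v/\varepsilon$ converges on the unit sphere.

*First, let $l\to\infty$.* By Appendix C, the rates converge to those of the model with $\bar F$ and without $\omega_l$. Thus (∗) holds for that model.

*Second, let $t_0\to\infty$.* The sum $\sum_j\psi(t_j-t_0)$ is a function of $v$ and of $(\eta,V(t_0),a(t_0))$. It is jointly continuous wherever $V(t_0)$ is finite, which holds almost surely in the asynchronous state. These sums are uniformly integrable by (C1). By Lemma 2 and the continuous mapping theorem, their averages converge. Hence $R_\mu[v]=R_\mu[-v]$ on $(1,\infty)$ for some $v$ of norm $\varepsilon$.

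*Third, let $\varepsilon\to0$.* Lemma 3 gives a unit vector $v$ such that $\int\dot\psi\,\mathcal N_v\,dt=0$ for all $\psi\in C_c^\infty(1,\infty)$. So $\mathcal N_v$ is almost everywhere constant on $(1,\infty)$, and $s\hat{\mathcal N}_v(s)$ is entire. It equals $\chi\hat v$ for large real $s$, and hence for all $s>0$ by analyticity. Finally, $\hat v$ is entire and not identically zero. ∎

## IV. Adaptation laws that admit exact firing rate equations

### A. Spike-triggered adaptation

Close to threshold, a spike-triggered current delays the next spike by a fixed time. To define this time, let $F$ be regular and $b>0$, and let $q_0$ solve

$$
\tau\dot q_0=H(-q_0)-H(0),\qquad q_0(0)=\gamma .
$$

We show below that there is a unique solution of

$$
\ddot y_0=q_0y_0,\qquad y_0(0)=0,\qquad y_0(t)=t-c_0+o(1)\quad(t\to\infty), \tag{12}
$$

where the constant $c_0$ is part of the solution.

**Theorem 2.** *Let $F$ be regular and $b>0$. Let $\eta_{\rm th}=F(0)-\mu$ be the excitability at the firing threshold. Then $c_0>0$, and as $s\downarrow0$,*

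$$
\chi''(s)=\Big(\frac16-\frac1{\pi^2}\Big)\,c_0\,g(\eta_{\rm th})\,\ln s+o(|\ln s|). \tag{13}
$$

*Proof.* By Lemma 3, it suffices to treat $E=k^2$ with $0<k\le k_0$, for a small fixed $k_0$. All error bounds below are uniform in $k$.

*Step 1: the period.* On the periodic orbit, $T>\pi/k$ and $q(0)=\gamma+q(T)$. Hence $q(0)\to\gamma$ as $k\to0$, and $0<q(t)\le Ce^{-t/\tau}$. Solving $\ddot y+k^2y=qy$ backwards from $T$, and using $y(r)\le r$, gives

$$
\begin{aligned}
y(t)&=\frac{\sin k(T-t)}k+\int_t^T\frac{\sin k(r-t)}k\,q(r)y(r)\,dr\\
&=\frac{\sin k(T-t)}k+O(e^{-t/2\tau}).
\end{aligned}\tag{14}
$$

For small $k$ we have $kT<3\pi/2$, since otherwise $y$ would be negative at $T-3\pi/(2k)$. Write

$$
T=\pi/k+c(k).
$$

At $t=0$, Eq. (14) gives $\sin(kc)/k=O(1)$, so $c$ is bounded.

Take any sequence $k\to0$ along which $c(k)$ and $\dot y(0)$ converge. Since $\sin k(T-t)=\sin k(t-c)$, Eq. (14) shows that $y$ converges locally to a solution of (12) with $c_0=\lim c(k)$. That solution is unique, because the solutions vanishing at $0$ form a one-dimensional space. Thus $c(k)\to c_0$.

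The function $y_0$ is positive and strictly convex on $(0,\infty)$, and its slope tends to $1$. Therefore $c_0=\int_0^\infty(1-\dot y_0)\,dt>0$.

*Step 2: the response at fixed $k$.* We work in the complex domain

$$
\Sigma_k=\{\,|s|<1/(4\tau)\,\}\cap\big(\{\,|s|<k\,\}\cup\{\,|\arg s|<\pi/4\,\}\big).
$$

Because $kT<3\pi/2$, the functions $s/(1-e^{-sT})$ and $e^{-st}$, $0\le t\le T$, are uniformly bounded there. The function $\chi_E$ is analytic there.

We have $\dot w=-\lambda(x)w+e^{st}$ and $|\lambda(x)-\lambda(E)|\le Ce^{-t/\tau}$. Variation of constants gives

$$
w(t)=\frac{e^{st}}{s+\lambda(E)}+O(e^{-t/2\tau}).
$$

Insert this and (14) into $P$, and substitute $r=T-t$. The errors in the integrand of $P$ are at most $C(1+t)^2e^{-t/4\tau}$, and the range $\pi/k<r<T$ contributes $O(1)$. Hence

$$
e^{-sT}P=\frac{1}{s+\lambda(E)}\int_0^{\pi/k}\frac{\sin^2kr}{k^2}\,e^{-sr}dr+O(1).
$$

The integral equals $2(1-e^{-\pi s/k})/[s(s^2+4k^2)]$ and is $O(k^{-3})$. Moreover, $\alpha\le e^{-\pi/(k\tau)}$, $M=O(1)$ and $e^{-sT}w(T)=O(1)$. So (7) gives $e^{-sT}D=e^{-sT}P+O(1)$, and (8) becomes

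$$
\chi_E(s)=\frac{s+1/\tau}{s+\lambda(E)}\;\frac{2}{T(s^2+4k^2)}\;\frac{1-e^{-\pi s/k}}{1-e^{-sT}}+O(k). \tag{15}
$$

Put $z=\pi s/k$, $\kappa=kc(k)/\pi$ and $B(z)=z/(e^z-1)$, so that $sT=(1+\kappa)z$. Both $B(z)$ and $zB'(z)$ are bounded on $\{|z|<3\pi/2\}\cup\{|\arg z|<\pi/4\}$. Logarithmic differentiation in $\kappa$ therefore gives, uniformly on $\Sigma_k$,

$$
\frac{1-e^{-z}}{(1+\kappa)(1-e^{-(1+\kappa)z})}=1-\kappa\,[1+B(z)]+O(\kappa^2).
$$

Since $p$ and $\lambda$ are Lipschitz, we obtain

$$
2k\,p(k^2)\chi_{k^2}(s)=G(s)\left[\frac{4k^2}{\pi(s^2+4k^2)}-\frac{k\,c(k)}{\pi^2}\,\Phi\Big(\frac{\pi s}k\Big)\right]+O(k^2), \tag{16}
$$

where

$$
G(s)=p(0)\,\frac{s+1/\tau}{s+\lambda(0)},\qquad \Phi(z)=\frac{1+B(z)}{1+z^2/(4\pi^2)}.
$$

Note that $G(0)=g(\eta_{\rm th})$. From $B(z)=1-z/2+z^2/12+\dots$ we get $\Phi''(0)=1/6-1/\pi^2$.

*Step 3: integration over $0<k\le k_0$.* For $0<s<1/(8\tau)$, the disc of radius $k/4$ about $s$ lies in $\Sigma_k$. By Cauchy's estimate, the remainder in (16) contributes $O(1)$ to $\chi''$.

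The first term in the bracket integrates to

$$
\frac1\pi\Big[k_0-\frac{\pi s}4+\frac s2\arctan\frac{s}{2k_0}\Big],
$$

whose derivatives stay bounded as $s\downarrow0$.

Let $U(s)$ be the integral of the second term, including its sign. Then $U$ and $U'$ are bounded, and

$$
U''(s)=-\int_0^{k_0}c(k)\,\Phi''\Big(\frac{\pi s}{k}\Big)\frac{dk}k .
$$

The range $k<s$ contributes $O(1)$, because $|\Phi''(z)|\le C/z$. For $k>s$, use $\Phi''(z)=\Phi''(0)+O(z)$. This gives

$$
U''(s)=-\Phi''(0)\int_s^{k_0}c(k)\frac{dk}{k}+O(1)=\Phi''(0)\,c_0\ln s+o(|\ln s|),
$$

and (13) follows. ∎

For the standard model $F=0$, Eq. (12) is the modified Bessel equation of order zero in the variable $\rho e^{-t/2\tau}$, with $\rho=2\sqrt{b\tau}$. Consequently,

$$
c_0=2\tau\Big[\ln\frac\rho2+\gamma_{\rm Euler}+\frac{K_0(\rho)}{I_0(\rho)}\Big].
$$

**Proof that a closure requires $b=0$.** Suppose that a closure exists and $b>0$. The set of $\mu$ with $g(\bar F(0)-\mu)>0$ is open and nonempty, so it contains a value to which Proposition 4 applies. For this value, $\chi''$ is meromorphic at $0$. By Theorem 2, applied to $\bar F$, it diverges logarithmically there. This is a contradiction. ∎

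If $F$ is itself regular, as in the standard model, $\omega_l$ can be omitted from (11). Arbitrarily small pulses on a constant input then suffice to exclude a closure.

### B. Rate-driven adaptation

Now suppose that $b=0$ and that a closure exists. In this subsection, $H$, $\lambda$ and $p$ refer to $\bar F$. In particular, $\lambda$ is entire, and $H$ is an analytic diffeomorphism of $\mathbb R$. We show that $\lambda$ is constant.

By (10),

$$
\chi(s)=\frac2\pi\Big(s+\frac1\tau\Big)\Psi(s),\qquad
\Psi(s)=\int_0^\infty\frac{p(E)\sqrt E\,dE}{(s^2+4E)(s+\lambda(E))}.
$$

Put $\varphi(E)=p(E)\sqrt E/[\lambda(E)^2+4E]$. Partial fractions give $\Psi=\Psi_1+\Psi_2$, with

$$
\Psi_1(s)=\int_0^\infty\frac{\varphi(E)\,dE}{s+\lambda(E)},\qquad
\Psi_2(s)=\int_0^\infty\frac{(\lambda(E)-s)\,\varphi(E)}{s^2+4E}\,dE .
$$

The first term describes relaxation of the adaptation currents and is analytic off the negative real axis. The second describes oscillation of the neurons and is analytic off the imaginary axis.

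Take $\mu$ as in Proposition 4. The restriction of $\Psi$ to $\operatorname{Re}s>0$ has a meromorphic extension $\tilde\Psi$ to $\mathbb C$. In the left half-plane, $\tilde\Psi$ need not equal the integral $\Psi$, so we first compute their difference.

*Step 1: $g$ is analytic.* The function $\varphi$ is locally Lipschitz on $(0,\infty)$. By the Plemelj–Privalov theorem [19], $\Psi$ extends continuously from either side to the imaginary axis without the origin. The Plemelj formula gives

$$
\Psi(s+0)-\Psi(s-0)=-\frac\pi4\,\frac{s\,p(-s^2/4)}{s+\lambda(-s^2/4)},\qquad s\in i\mathbb R\setminus\{0\}. \tag{17}
$$

In particular, $\tilde\Psi$ has no poles there. In the two open left quadrants, define

$$
Y=-\frac4{\pi s}\,\big[s+\lambda(-s^2/4)\big]\,\big[\tilde\Psi(s)-\Psi(s)\big].
$$

The map $E=-s^2/4$ takes these quadrants conformally onto the upper and lower half-planes. As a function of $E$, $Y$ is meromorphic in both. By (17), its continuous boundary values on $(0,\infty)$ equal $p$ from both sides. Morera's theorem shows that $p$ is analytic on $(0,\infty)$.

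It follows that $g$ is analytic on $(H(0)-\mu,\infty)$. Since $\mu$ can be taken arbitrarily large, $g$ is analytic on $\mathbb R$.

*Step 2: all relaxation rates coincide.* Fix one admissible $\mu$. By Step 1, $p$ extends holomorphically to a neighborhood of the whole real line, which we choose with connected upper and lower halves. By the identity theorem, $Y=p$ in both halves. Thus, on both sides of the negative real $s$-axis and close to it,

$$
\Psi_1(s)=\tilde\Psi(s)-\Psi_2(s)+\frac\pi4\,\frac{s\,p(-s^2/4)}{s+\lambda(-s^2/4)}.
$$

The last denominator is entire and does not vanish at $s=0$. The right-hand side is therefore meromorphic across the negative real axis.

Now $\Psi_1$ is the Stieltjes transform of the image of the finite positive measure $\varphi\,dE$ under $\lambda$. By Stieltjes inversion, this image is carried by the countable set corresponding to the poles. Also, $\varphi>0$ almost everywhere on $(0,\infty)$, because $p$ is analytic and not identically zero. Hence $\lambda$ takes some value on a set of positive measure. Being entire, it is constant.

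*Step 3: return to $F$.* We have shown that $\bar F(x)=\beta x+F_0$, with $\beta\ge0$. The continuous function $F(x)-\beta x-F_0$ grows at most linearly, and its convolution with a Gaussian vanishes. The Fourier transform of a Gaussian has no zeros, so this function vanishes. This proves Theorem 1(i). ∎

### C. QSFA needs three variables

Let $g$ be Lorentzian, $b=0$ and $F(x)=\beta x$ with $\beta>0$. Then $\bar F=F$, and $p$ is the Poisson kernel of the upper half-plane at

$$
E_*=\frac{\bar\eta+\mu+i\Delta}{1+\beta}.
$$

For $s>0$, the function $(s-2i\sqrt E)^{-1}$ is bounded and analytic in that half-plane. Its imaginary part on the real line is $2\sqrt E/(s^2+4E)$ for $E>0$, and zero for $E<0$. Writing $i\sqrt{E_*}=V_*+i\pi R_*$, with $R_*>0$, we obtain from (10) and Poisson's formula

$$
\chi(s)=\frac{1+\tau s}{1+\beta+\tau s}\;\frac{2R_*}{(s-2V_*)^2+(2\pi R_*)^2}. \tag{18}
$$

This function has three distinct poles $s_1,s_2,s_3$, one real and two complex conjugate.

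Let $\mathcal E$ be the three-dimensional real space spanned by the real and imaginary parts of the functions $e^{-s_jt}$. Take a nonzero $\phi\ge0$ in $C_c^\infty(0,1)$, and put $\mathcal V=\phi\,\mathcal E$.

If $\chi\hat v$ is entire for $v=\phi e$ with $e\in\mathcal E$, then $\hat v(s_j)=0$ for $j=1,2,3$. So $v$ is orthogonal to $\mathcal E$, which gives $\int\phi e^2dt=0$ and hence $v=0$. By Proposition 4, there is no closure with two variables, and therefore none with fewer. This completes the proof of Theorem 1. ∎

## V. Conclusions

Within the family (1), and under (A1) and (A2), the two restrictions of the QSFA model are necessary for an exact closure. The adaptation current cannot receive increments from the neuron's own spikes, however small. Its drive must also be affine in the net input, both above and below threshold. Additional collective variables do not remove these restrictions, and neither does a different Lipschitz density or initial distribution. For Lorentzian heterogeneity and $\beta>0$, the equations of Ref. [12] have the smallest possible dimension.

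The two obstructions have different origins. A spike-triggered current adds the delay $c_0$ to the long intervals of neurons near threshold, which produces the logarithm in (13). A nonlinear drive gives different neurons different relaxation rates, and the resulting continuum cannot be cancelled by the choice of heterogeneity.

Theorem 1 concerns descriptions that are exact for every common input, as Eqs. (2) are. It does not exclude equations for special solutions of one autonomous network, and it does not bound the accuracy of approximate FREs such as those of Refs. [9–11]. Noise and voltage-dependent adaptation lie outside the model. A natural next question is how many variables are needed to reproduce spike-triggered adaptation to a given accuracy.

## Appendix A: Convergence to the asynchronous state

We prove Lemma 2. Neurons with $E=0$ have probability zero.

*Active neurons.* For $E>0$, Lemma 1 gives $t_j=t_\infty+jT+o(1)$. The neuron approaches its periodic orbit with phase $(t-t_\infty)/T$ modulo one, where $t_\infty$ depends on the initial state.

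Since $T$ is $C^1$ with $T'<0$, the frequency $1/T(E)$ has a density. For bounded measurable $\phi$ and an integer $l\ne0$, the average

$$
\big\langle \mathbf 1_{E>0}\,\phi(E)\,e^{2\pi il(t-t_\infty)/T(E)}\big\rangle
$$

is thus the Fourier transform of an integrable function of the frequency. It tends to zero by the Riemann–Lebesgue lemma. The phase therefore becomes uniform and independent of $E$. The state on the orbit is continuous in the phase except at the spike, which proves the claim for $E>0$.

*Quiescent neurons.* For $E<0$, we have $x(t)\le E+|x(0)-E|e^{-t/\tau}$. Once $x$ stays negative, $y$ has at most one more zero. So the neuron fires finitely often, $x\to E$, and $V$ tends to one of the roots $\pm\sqrt{-E}$. It remains to exclude the positive root.

Write $V=-\cot\theta$ with $\theta$ continuous and $0<\theta(0)<\pi$. Put $N=\lfloor\theta/\pi\rfloor$ and $h=x+\gamma N$. Then $h$ is continuous, and

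$$
\dot\theta=\cos^2\theta+(h-\gamma N)\sin^2\theta,\qquad
\tau\dot h=\eta+\mu-H(h-\gamma N).
$$

The first right-hand side is locally Lipschitz in $\theta$ and nondecreasing in $h$.

Compare two inputs $\tilde\mu>\mu$ for the same $(\eta,V(0),a(0))$. Initially $\tilde h>h$. While this holds, scalar comparison gives $\tilde\theta\ge\theta$. Hence $\tilde N\ge N$, and

$$
(\tilde h-h)^{\cdot}\ge-C(\tilde h-h).
$$

So $\tilde h>h$ and $\tilde\theta\ge\theta$ for all time.

If both trajectories tended to their positive roots after the same number of spikes, we would have $\sqrt{-\tilde E}\ge\sqrt{-E}$. This contradicts $\tilde E>E$. Each initial state thus has only countably many exceptional inputs $\mu$. By Fubini's theorem, for almost every $\mu$ the exceptional neurons have probability zero. ∎

## Appendix B: Estimates for the linear response

### 1. Displacement of spikes

We prove (9). Let $E>0$, $K=1+\sqrt E$ and $\|v\|\le1$. Extend the trajectory to negative times along its periodic orbit.

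By (3), $x\le E+C$, so consecutive spikes are at least $1/(CK)$ apart. Consequently,

$$
E-x(t)\le C+\gamma\sum_{t_j\le t}e^{-(t-t_j)/\tau}\le CK,
$$

and $|x-K^2|\le CK$. The logarithmic derivative of $\dot y^2+K^2y^2$ is then bounded by $C$, which gives

$$
\frac{y(t)^2}{\dot y(t_j)^2}\le K^{-2}e^{C(t_j-t)},\qquad t\le t_j. \tag{B1}
$$

Let $S(t)$ be the sum in (9), and let $\zeta$ be the corresponding derivative of $x$. Between spikes, $\zeta$ obeys $\dot\zeta=-\lambda(x)\zeta$ plus a bounded forcing supported in $(0,1)$. At a spike it jumps by $(\dot x^--\dot x^+)\delta t_j$, and $|\dot x^--\dot x^+|\le\gamma\sup\lambda$. Thus $|\zeta|\le C(1+S)$.

Insert this and (B1) into (4), and sum over the spikes. There are at most $CK$ of them per unit time, so

$$
S(t)\le C\int_0^te^{C(t-r)}\,[1+S(r)]\,dr .
$$

Gronwall's inequality gives (9).

### 2. Analyticity

For $\operatorname{Re}s>-1/(2\tau)$, the definitions and (5) give

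$$
|w(t)|\le\min(t,2\tau)\,|e^{st}|,\qquad M\le\min(T^3,2\tau^3),\qquad \alpha\vartheta\le e^{-T/\tau}.
$$

First let $E\ge E_0$, so that $T\le T(E_0)$. Consider a compact subset of the half-strip

$$
\operatorname{Re}s>-1/(2\tau),\qquad |\operatorname{Im}s|<\pi/T(E_0).
$$

There the numerator of (7) is $O(T^4)$. The denominator has modulus at least $e^{-T/2\tau}-e^{-T/\tau}\ge T/C$. Hence $\chi_E$ is analytic and $O(T)$, uniformly in $E\ge E_0$.

Next let $E\le E_0$, and consider a compact subset of $\operatorname{Re}s>0$. The bound $y\le T-t$ gives $|P|\le C|e^{sT}|$. Hence $|D|\le C|e^{sT}|$ and $|\chi_E|\le C/T$.

Integrating these locally uniform bounds against $p$ proves both analyticity statements in Lemma 3.

## Appendix C: Averaging of the fast input

### 1. A uniform bound on spike counts

For the inputs (11), put

$$
\tilde x=x-\omega_l,\qquad W_l(t)=\int_0^t\omega_l\,dr,\qquad \tilde V=V-W_l .
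$$

The integral of $|\omega_l|$ over any unit interval is at most one, and $|W_l|\le1/l$. The variable $\tilde V$ has the same spikes as $V$. Between spikes,

$$
\dot{\tilde V}=(\tilde V+W_l)^2+\tilde x,\qquad \tau\dot a=-a+F(\tilde x+\omega_l).
$$

Let $\Lambda=|\eta|+|a(0)|+|\mu|+\sup|v|$. While $a\le-\Lambda$, we have $\tilde x\ge0$, and so $\tau\dot a\ge-a-C(1+|\omega_l|)$. The jumps of $a$ are non-negative. It follows that $a\ge-\Lambda-C$ at all times, and therefore $\dot{\tilde V}\le2\tilde V^2+2\Lambda+C$. Thus

$$
\#\{j:\ t\le t_j\le t+1\}\le C\,\big(1+|\eta|+|a(0)|\big)^{1/2}, \tag{C1}
$$

uniformly in $t$, $t_0$, $l$ and $\|v\|\le1$. The right-hand side has finite average by (A2). The same argument without $\omega_l$ applies to any bounded input, and to the model with $\bar F$.

### 2. The limit $l\to\infty$

Fix a neuron, and let $v_l\to v$ in $\mathcal V$. For every continuous function $X$ and bounded interval $I$,

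$$
\int_IF(X(t)+\omega_l(t))\,dt\longrightarrow\int_I\bar F(X(t))\,dt. \tag{C2}
$$

For constant $X$, this follows by averaging over periods and using the linear growth of $F$. For general $X$, approximate by step functions and use the uniform continuity of $F$.

Consider the scalar equation for $a$ without jumps, with convergent starting times and starting values. Its solutions are bounded on bounded intervals by Gronwall's inequality. They are equicontinuous, because the $\omega_l$ are uniformly integrable. By (C2) and the uniform continuity of $F$, every uniform limit solves $\tau\dot a=-a+\bar F(\tilde x)$. That equation has a unique solution, so the whole sequence converges.

The coefficients of the equation for $\tilde V$ therefore converge locally uniformly. In the angle defined by $\tilde V=-\cot\theta$, every spike is crossed with $\dot\theta=1$. Hence the next spike time converges to that of the limiting neuron, or tends to infinity if that neuron does not fire again. In the first case, the post-spike value of $a$ converges too.

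Induction over the spikes shows that $\sum_j\psi(t_j)$ converges for each neuron. By (C1) and dominated convergence, the population rates converge.
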